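# Asymptotically optimal combination of generalized correlations for feature screening in additive models with multivariate Gaussian errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In an additive model with $q$ responses, each predictor has $q$ generalized correlations, computed from $d$ spline functions. Liu, Li and Zhang screen by quadratic forms in these numbers. We ask which function of them is best. For Gaussian errors with known covariance, the value of a log-determinant matrix completion problem is best for all signals simultaneously. At false positive rate $e^{-(1-o(1))t}$ it matches, up to $o(1)$, the power of every such rule with false positive rate $e^{-t}$. This holds if $q=o(t)$ and either $q=o(d)$, or $d\to\infty$ and the error correlation matrix has bounded condition number. The condition $q=o(t)$ cannot be dropped. Under bounded conditioning and further growth and sparsity conditions, we obtain the sure screening boundary with its exact constant. The index reduces to a semidefinite program when $d$ is small relative to the signal. When $d$ is large it reduces to a quadratic form that inverts the Hadamard square of the covariance. Inverting the covariance itself can rank last a predictor that the new index ranks first.

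**KEYWORDS** Feature screening; additive model; multivariate response; generalized correlation; combination of dependent tests; matrix completion

**AMS SUBJECT CLASSIFICATIONS** 62G10; 62H15; 62G20

## 1. Introduction

When predictors greatly outnumber observations, a common first step is to score each predictor separately and keep the highest scores. Fan and Lv [1] justified this for linear models. Hall and Miller [2] replaced Pearson correlation by a generalized correlation, and Fan et al. [3] developed its spline version for additive models. For several responses, Li et al. [4] used distance correlation and Li et al. [5] used projection onto the span of the responses.

Liu et al. [6] treated additive models with several responses. They compute one generalized correlation per response and merge the results in three ways: a sum of squares (Naive-GCS1), a weighted sum of squares (Naive-GCS2), and a quadratic form in the inverse response covariance (GCPS). They recommend GCPS because it accounts for dependence among the responses. This raises a question. *Among all ways of merging the generalized correlations of a predictor, given the covariance, is there a best one?*

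The question is one of combining dependent chi-square statistics. For independent statistics, Littell and Folks [7] proved that Fisher's method is Bahadur optimal, and Berk and Cohen [8] and Fang et al. [9] found other optimal methods. Szabó et al. [10] studied optimal combination across independent studies in growing dimension. For dependent statistics, Brown [11] and Zhang and Wu [12] calibrated Fisher-type sums, Liu and Xie [13] introduced the Cauchy combination, and Yang and Xue [14] gave asymptotic theory that covers correlated chi-square inputs. We know of no earlier rule shown to be optimal against every alternative when the statistics are dependent and their number and degrees of freedom both grow. This is the situation in nonparametric screening.

In this paper we construct such a rule for Gaussian errors. Two finite sample inequalities compare it with every measurable function of the generalized correlations, including functions tailored to the true signal. One of them, valid for $d\ge4q$, does not depend on the covariance at all. From the other we derive the exact screening boundary. An example shows that all rules that are monotone in the individual statistics, including Fisher's and the Cauchy combination, can need an arbitrarily larger signal.

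Several ideas are borrowed. Ranking outcomes by a null rate function goes back to Hoeffding [15]. Our null density is the partition function of a vector spin model, and its log-determinant approximation corresponds to the spherical limit of Stanley [16]. We bound the error of this approximation by the rounding argument of Briët et al. [17]. A second bound evaluates a tilted log-concave density at its mean, as Barvinok and Rudelson [18] did for volumes.

Section 2 defines the index and states its properties. Section 3 compares it with existing indices in two examples, and Section 4 concludes. Proofs are in the supplementary material at the end.

## 2. Generalized correlation based completion screening (GCCS)

Consider $n$ observations from the model

$$y_k=\alpha_k+\sum_{j=1}^p m_{kj}(x_j)+\varepsilon_k,\qquad k=1,\dots,q, \tag{1}$$

with centered components $m_{kj}$. Let $\mathcal M$ be the set of $j$ for which some $m_{kj}$ is nonzero, and let $s=|\mathcal M|\ge1$. Except in Theorem 5, the error vector is $N(0,\Sigma)$ with $\Sigma\succ0$, it is independent of the predictors, and all statements are conditional on the design. We write $\kappa$ for the condition number of the correlation matrix of $\Sigma$, and $\circ$ for the entrywise product.

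### 2.1. Generalized correlation

Let $Q_j$ be an $n\times d$ matrix whose orthonormal columns span the centered spline basis evaluated at the sample of $x_j$. Let $\mathbf Y$ be the $n\times q$ response matrix and put $Z_j=Q_j^\top\mathbf Y$. The generalized correlation $\hat\phi_{kj}$ of [6] is the squared norm of the $k$th column of $Z_j$, divided by $n$. Thus

$$u_j:=n\hat\phi_j=\operatorname{diag}(Z_j^\top Z_j).$$

The rows of $Z_j$ are independent and Gaussian with covariance $\Sigma$. Put $\mu_j=EZ_j$, and define the noiseless generalized correlations by $n\phi_j=\operatorname{diag}(\mu_j^\top\mu_j)$. Then

$$\bar u_j:=Eu_j=d\operatorname{diag}\Sigma+n\phi_j .$$

We drop the subscript $j$ when only one predictor is involved, and write $P_\mu$, $E_\mu$ and $\|\mu\|_\Sigma^2=\operatorname{tr}(\Sigma^{-1}\mu^\top\mu)$.

A *rule* is a measurable function $\delta:(0,\infty)^q\to[0,1]$, where $\delta(u)$ is the probability of retaining the predictor. Its *level* is $E_0\delta$ and its *power* is $E_\mu\delta$. A rule may depend on $\Sigma$, on the design and on $\mu$. Thresholding any of the three indices of [6], with the covariance known, gives a rule. A budget of $\nu$ expected false positives among $p$ predictors corresponds to level $\nu/p$.

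### 2.2. Screening method

We see only the diagonal of $Z^\top Z$. We fill in its other entries so that the predictor looks as much like noise as possible, and score the discrepancy that remains:

$$\omega(u)=\frac d2\min\big\{D(S):S\succ0,\ \operatorname{diag}S=u/d\big\},\qquad D(S)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-q. \tag{2}$$

Writing $W$ for the diagonal matrix with diagonal $w$, Lemma 1 gives the dual form

$$\omega(u)=\frac12\max_{w:\,W\prec\Sigma^{-1}}\big\{w^\top u+d\log\det(I-\Sigma W)\big\}. \tag{3}$$

This is a smooth concave problem in $q$ variables, and a Newton step costs $O(q^3)$ operations. The optimal weights $w$ depend on the data and may be negative. Unlike the GCPS index, $\omega$ is unchanged when a response is rescaled or its sign is reversed.

Let $\hat\omega_j$ be $\omega(u_j)$ computed with an estimate $\hat\Sigma$ in place of $\Sigma$. GCCS retains

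$$\widehat{\mathcal M}=\{j:\hat\omega_j\text{ is one of the }\nu\text{ largest values}\}.$$

The population index is $\omega_j=\omega(\bar u_j)$.

### 2.3. Two limiting forms

Define

$$H(\phi)=\phi^\top(\Sigma\circ\Sigma)^{-1}\phi,\qquad \Lambda(\phi)=\min\{\operatorname{tr}(\Sigma^{-1}M):M\succeq0,\ \operatorname{diag}M=\phi\}.$$

**Proposition 1.** (a) *If $n^2H(\phi_j)=o(d^2)$, then $\omega_j=(1+o(1))\,n^2H(\phi_j)/(4d)$.*

(b) *If $\kappa$ is bounded and $dq=o(n\Lambda(\phi_j))$, then $\omega_j=(1+o(1))\,n\Lambda(\phi_j)/2$.*

The form in (a) is that of GCPS, with $\Sigma\circ\Sigma$ in place of $\Sigma$. The reason is that $u$ has null covariance $2d\,\Sigma\circ\Sigma$. The form in (b) is a semidefinite program of max-cut type.

### 2.4. Theoretical properties

The first theorem holds at every sample size.

**Theorem 1.** *Let $d\ge3$ and $t\ge q$. Then*

$$P_0(\omega\ge t)\le(120\kappa t/q)^q\,e^{-(1-2/d)t}, \tag{4}$$

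*and for every $\mu$ and every rule $\delta$,*

$$E_\mu\delta\le P_\mu(\omega\ge t)+e^{(1+8\kappa/d)t+3\kappa q}\,E_0\delta. \tag{5}$$

Inequality (4) bounds the level of the rule that thresholds $\omega$. Inequality (5) says that a rule of somewhat smaller level cannot be appreciably more powerful at any signal. For strongly correlated responses $\kappa$ is large, and the next theorem removes it.

**Theorem 2.** *Let $d\ge4q$ and $t\ge q$. For every $\Sigma\succ0$, every $\mu$ and every rule $\delta$,*

$$P_0(\omega\ge t)\le(55t/q)^q\,e^{-(1-2q/d)t},\qquad E_\mu\delta\le P_\mu(\omega\ge t)+e^{(1+2q/d)t+3q}\,E_0\delta .$$

**Corollary 1.** *Suppose that $q=o(t)$, and that either $q=o(d)$, or $\kappa$ is bounded and $d\to\infty$. There is a threshold $t'=(1-o(1))t$ such that the rule $1\{\omega\ge t'\}$ has level at most $e^{-(1-o(1))t}$ and*

$$\sup_\mu\ \sup_{\delta:\,E_0\delta\le e^{-t}}\big\{E_\mu\delta-P_\mu(\omega\ge t')\big\}\le o(1).$$

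Indeed, take $t'=(t-3q-\sqrt t)/(1+2q/d)$ in the first case and $t'=(t-3\kappa q-\sqrt t)/(1+8\kappa/d)$ in the second.

We turn to sure screening. All quantities may depend on $n$, and $t=\log(p/\nu)$. Fix a positive sequence $\eta_n\to0$, and call $x_j$ *negligible* if $\|\mu_j\|_\Sigma^2\le\eta_nt$. We use the following conditions.

(C1) $\kappa$ is bounded.

(C2) $d\to\infty$, $q+\log s=o(t)$ and $\log(qs)=o(d)$.

(C3) $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}=o_P(\min\{1,t/(dq)\})$.

(C4) At most $\nu/2$ predictors are not negligible.

Condition (C1) corresponds to Condition (C7) of [6]. Condition (C2) lets $t/d$ tend to zero, to a constant or to infinity. Condition (C3) holds when $\Sigma$ is known, and it does not require $\hat\Sigma$ to be independent of the data. Condition (C4) says that the marginal signals are sparse.

**Theorem 3.** *Assume* (C1) *and* (C2), *and fix $\epsilon\in(0,1)$.*

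(a) *Assume* (C3) *and $\min_{j\in\mathcal M}\omega_j\ge(1+\epsilon)t$. Under* (C4), *$P(\mathcal M\subseteq\widehat{\mathcal M})\to1$. If instead $t=\log p$ and every $j\notin\mathcal M$ is negligible, then*

$$P\Big(\min_{j\in\mathcal M}\hat\omega_j>\max_{j\notin\mathcal M}\hat\omega_j\Big)\to1.$$

(b) *If $\omega_j\le(1-\epsilon)t$, every rule of level at most $\nu/p$ retains $x_j$ with probability tending to zero.*

(c) *If $\omega_j\le(1-\epsilon)t$ and $dq=o(t)$, there is a signal $\mu$ with the same $\phi_j$ at which every test based on the whole matrix $Z_j$, of level at most $\nu/p$, has power tending to zero.*

The screening boundary is therefore $\omega_j=\log(p/\nu)$. On this boundary, Proposition 1(a) applies when $t=o(d)$, and Proposition 1(b) applies when $dq=o(t)$. In the latter case, (c) shows that using the cross products between responses cannot improve a guarantee stated in terms of the generalized correlations.

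The requirement $q=o(t)$ is necessary for a best rule to exist.

**Theorem 4.** *Let $\Sigma=I$, $d\to\infty$, $t\to\infty$ and $q\ge ct$ for a constant $c>0$. There is $\epsilon=\epsilon(c)>0$ with the following property. Each $\mu$ in $\mathcal A=\{\mu:\omega(\bar u)\ge(1+\epsilon)t\}$ admits a rule of level at most $e^{-t}$ with power $1-o(1)$ at $\mu$, uniformly over $\mathcal A$. But no single rule of level at most $e^{-(1-o(1))t}$ has power tending to one uniformly over $\mathcal A$.*

Finally, for independent predictors the same boundary is attained with bounded non-Gaussian responses and with the sample covariance used in [6]. Here $\mathbf X_j$ denotes the sample of $x_j$.

**Theorem 5.** *In model* (1), *drop the Gaussian assumption, let $\Sigma=\operatorname{cov}(y)$, and let $\hat\Sigma$ be the sample covariance of $y$. Assume* (C1), (C2), *$s\le\nu/2$ and $(dq)^7t^2=o(n)$. Assume also, for constants $B>0$ and $\epsilon\in(0,1)$:*

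(i) *$x_1,\dots,x_p$ and the error vector are independent, and $|y_k-Ey_k|$ and $|m_{kj}|$ are at most $B\Sigma_{kk}^{1/2}$.*

(ii) *With probability tending to one, every row of every $Q_j$ has squared norm at most $Bd/n$, and for all $j\in\mathcal M$ the vector $\bar u_j=E(u_j\mid\mathbf X_j)$ satisfies $\bar u_j\ge d\operatorname{diag}\Sigma$ and $\omega(\bar u_j)\ge(1+\epsilon)t$.*

*Reset $\hat\omega_j$ to zero whenever $u_{kj}<\frac23d\,\hat\Sigma_{kk}$ for some $k$. Then $P(\mathcal M\subseteq\widehat{\mathcal M})\to1$.*

The coordinatewise inequality $\bar u_j\ge d\operatorname{diag}\Sigma$ asks only that the splines capture a fraction $d/n$ of the variance of each component.

## 3. Examples

Both examples are analytic and use Gaussian errors with unit variances.

**Example 1 (GCPS can rank the only important predictor last).** Let $q=3$, $\Sigma_{12}=\Sigma_{13}=0.6$ and $\Sigma_{23}=0$. Take $t=\log p\to\infty$. Suppose that $\mathcal M=\{1\}$, that all other predictors are negligible, and that

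$$n\phi_1=(\theta,0,0)^\top,\qquad\sqrt{d\log p}\ll\theta\ll d .$$

Write $u_j=d\mathbf 1+\xi_j$. Since $\Sigma^{-1}\mathbf 1=(-5,10,10)^\top/7$, the GCPS index multiplied by $n^2$ is

$$u_j^\top\Sigma^{-1}u_j=d^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1+\tfrac{2d}7(-5,10,10)\,\xi_j+\xi_j^\top\Sigma^{-1}\xi_j .$$

Chi-square concentration gives $\xi_1=(\theta,0,0)^\top+O_P(\sqrt d)$ and $\max_{j>1}\|\xi_j\|=O_P(\sqrt{d\log p})$. For $j=1$ the last two terms sum to $-(10/7+o_P(1))\,d\theta$. For $j>1$ they are uniformly $o_P(d\theta)$. So GCPS ranks $x_1$ last with probability tending to one. The same holds with any consistent estimate of $\Sigma$.

By Proposition 1(a), $\omega_1$ is of order $\theta^2/d\gg\log p$. Under (C3), Theorem 3 shows that GCCS ranks $x_1$ first. This does not contradict the theorems of [6], which assume a stronger signal.

**Example 2 (monotone rules lose an unbounded factor).** Let $q=2$, with known correlation $\rho\in(0,1)$. Let $d\to\infty$, $d=o(t)$, and $n\phi=(2bt,0)^\top$ for a constant $b>0$. Proposition 1(b) gives $\omega(\bar u)\sim bt/(1-\rho^2)$. Hence GCCS succeeds when $b>1-\rho^2$.

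Every rule of level $e^{-t}$ that is nondecreasing in each coordinate fails when $b<1$. To see this, let $v$ be the first column of $\mu$, and put $\mu'=\sqrt{1+\eta}\,(v,\rho v)$ with $\eta>0$ and $(1+\eta)b<1$. The vector $u/(2bt)$ tends to $(1,0)$ under $\mu$ and to $(1+\eta)(1,\rho^2)$ under $\mu'$. So $E_\mu\delta\le E_{\mu'}\delta+o(1)$. Since $\|\mu'\|_\Sigma^2=2(1+\eta)bt$, the Neyman–Pearson lemma gives $E_{\mu'}\delta\to0$. This covers Naive-GCS1, Naive-GCS2, the Fisher-type sums of [11,12] and the Cauchy combination.

GCPS fails when $b<\sqrt{1-\rho^2}$. Indeed $u^\top\Sigma^{-1}u\ge u_1^2$, so a threshold of level $e^{-t}$ is at least $(4-o(1))t^2$. Under $\mu$ the index is $(4+o_P(1))b^2t^2/(1-\rho^2)$.

At $\rho=0.95$, monotone rules therefore need more than ten times the signal that GCCS needs, and GCPS needs more than three times. Both ratios diverge as $\rho\to1$.

## 4. Conclusion and discussion

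For Gaussian errors and under the growth conditions of Corollary 1, the generalized correlations of a predictor have an asymptotically best combination, namely the index (2). Example 2 supports the view of [6] that the dependence among responses should be exploited. Example 1 shows that inverting their covariance is not in general the right way to do so.

The optimality concerns the exponent of the false positive rate. Apart from Theorem 3(c), the competitors are rules that see only $u_j$, and a procedure that uses all of $Z_j$ can do better at particular signals. For bounded $d$, our inequalities leave a constant factor in the exponent. We have not proved optimality for non-Gaussian errors, and we have not studied the method numerically.

## Supplementary material: proofs

### S.1. Notation and lemmas

By scale invariance we assume that $\Sigma$ has unit diagonal. Its extreme eigenvalues satisfy $\lambda_-\le1\le\lambda_+$, and $\kappa=\lambda_+/\lambda_-$. Put $\Omega=\Sigma^{-1}$ and $h(x)=x-1-\log x$. If $\ell_1,\dots,\ell_q$ are the eigenvalues of $\tilde S=\Omega^{1/2}S\Omega^{1/2}$, then $D(S)=\sum_ih(\ell_i)$. We use the elementary inequalities

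$$h(x)\ge|\log x|-1,\qquad h(x)\ge(1-\alpha)x-\log\frac1\alpha\quad(0<\alpha<1),\qquad h(x)\ge\frac{(x-1)^2}{2\max(1,x)}. \tag{6}$$

The second, with $\alpha=1/2$, gives

$$\operatorname{tr}(\Omega S)\le2D(S)+1.4q. \tag{7}$$

Let $g_{\mu,S}$ be the density of $u$ when $Z$ has mean $\mu$ and independent Gaussian rows of covariance $S$. Put $g_\mu=g_{\mu,\Sigma}$. Polar coordinates in each column show that these densities are continuous on $(0,\infty)^q$. Square roots of vectors are taken coordinatewise.

**Lemma 1.** *The minimizer $S$ in* (2) *is unique, and $W=\Omega-S^{-1}$ is diagonal. Its diagonal $w$ is the unique maximizer in* (3), *and $\nabla\omega(u)=w/2$. Moreover,*

$$g_0(u)=e^{-\omega(u)}g_{0,S}(u). \tag{8}$$

*Proof.* The feasible set is bounded, and $D$ is strictly convex and tends to infinity at its boundary. So there is a unique minimizer. Stationarity in the off-diagonal entries says that $\Omega-S^{-1}$ is diagonal.

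For any diagonal $W'\prec\Omega$,

$$D(S)-\operatorname{tr}(W'S)-\log\det(I-\Sigma W')=\operatorname{tr}\{(\Omega-W')S\}-\log\det\{(\Omega-W')S\}-q\ge0,$$

with equality only at $W'=W$. This proves (3). A convex conjugate with a unique maximizer is differentiable, which gives the gradient.

At $\mu=0$, the log likelihood ratio of row covariance $S$ to row covariance $\Sigma$ is

$$\tfrac12\{w^\top\operatorname{diag}(Z^\top Z)+d\log\det(I-\Sigma W)\}.$$

It depends only on $\operatorname{diag}(Z^\top Z)$, and it equals $\omega(u)$ when that diagonal is $u$. This proves (8). ∎

**Lemma 2.** *For $d\ge3$, all $\mu$ and all $S\succ0$, we have $g_{\mu,S}\le d^{-q/2}/\det S$.*

*Proof.* By Stirling's inequality the $\chi^2_d$ density is at most $\{4\pi(d-2)\}^{-1/2}\le d^{-1/2}$. A noncentral $\chi^2_d$ density obeys the same bound, since it is a mixture of $\chi^2_{d+2i}$ densities. Given the first $k-1$ columns of $Z$, the variable $u_k/\sigma_k^2$ is noncentral $\chi_d^2$, where the conditional variances satisfy $\prod_k\sigma_k^2=\det S$. Multiplying the conditional bounds proves the lemma. ∎

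The next lemma is the rounding estimate of [17] in the form we need.

**Lemma 3.** *Let $M=\Delta R\Delta$, with $R$ a correlation matrix and $\Delta$ diagonal. Let $G$ have $d$ independent $N(0,R)$ rows, and let $\Theta$ have columns $\theta_k=G_k/\|G_k\|$. Then*

$$E\|\Theta\Delta\|_\Sigma^2\le\operatorname{tr}(\Omega M)+\operatorname{tr}(M)/(d\lambda_-).$$

*Proof.* Put $\beta=E\|G_k\|/d$. Since $G_l-R_{kl}G_k$ is independent of $G_k$, we have $E\langle\theta_k-\beta G_k,G_l\rangle=0$ for all $k,l$. Hence $E\Theta^\top\Theta=\beta^2d\,R+N$, where $N\succeq0$ is the expected Gram matrix of the vectors $\theta_k-\beta G_k$. By the Gaussian Poincaré inequality,

$$0\le N_{kk}=1-\beta^2d=\operatorname{var}(\|G_k\|)/d\le1/d.$$

Finally, $\operatorname{tr}(\Omega\Delta N\Delta)\le\operatorname{tr}(\Delta N\Delta)/\lambda_-\le\operatorname{tr}(M)/(d\lambda_-)$. ∎

**Lemma 4.** *If all $u_k\ge d/2$, then $\sum_kw_k^2u_k\le12\kappa\,\omega(u)$. Consequently, for $u$ and $u'$ in this region,*

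$$\big|\sqrt{\omega(u)}-\sqrt{\omega(u')}\big|\le\sqrt{3\kappa}\,\big\|\sqrt u-\sqrt{u'}\big\|.$$

*Proof.* From $WS=\Omega S-I$ we get $w_kS_{kk}=e_k^\top\Omega^{1/2}(\tilde S-I)\Sigma^{1/2}e_k$. By the Cauchy–Schwarz inequality,

$$(w_kS_{kk})^2\le\big[\Omega^{1/2}(\tilde S-I)^2(\tilde S+I)^{-1}\Omega^{1/2}\big]_{kk}\,(S_{kk}+1).$$

Now $u_k=dS_{kk}$ and $(S_{kk}+1)/S_{kk}\le3$. Summing and using (6),

$$\sum_kw_k^2u_k\le\frac{3d}{\lambda_-}\sum_i\frac{(\ell_i-1)^2}{\ell_i+1}\le\frac{6d}{\lambda_-}D(S)\le12\kappa\,\omega(u).$$

The left side is the squared norm of the gradient of $\omega$ with respect to $\sqrt u$. Integration along a segment gives the second claim. ∎

**Lemma 5.** *Assume* (C1) *and* (C2). *Let $Z$ have any mean and independent Gaussian rows of covariance $\Sigma'\preceq\Sigma$, and suppose that $\bar u=Eu\ge d\mathbf 1$. With probability $1-o(1/s)$,*

$$u\ge0.8\,d\mathbf 1\qquad\text{and}\qquad\big|\sqrt{\omega(u)}-\sqrt{\omega(\bar u)}\big|=o(\sqrt t).$$

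*The $o$ terms are uniform in the mean and in $\Sigma'$.*

*Proof.* We have $E(\sqrt{u_k}-\sqrt{\bar u_k})^2\le\operatorname{var}(u_k)/\bar u_k\le4$. The map $Z\mapsto\sqrt u$ is 1-Lipschitz for the Frobenius norm. By Gaussian concentration, each of the events

$$|\sqrt{u_k}-\sqrt{\bar u_k}|>2+\sqrt{2x},\qquad\|\sqrt u-\sqrt{\bar u}\|>2\sqrt q+\sqrt{2\lambda_+x}$$

has probability at most $e^{-x}$. Take $x=d/400$ in the first, with a union bound over $k$. Take $x=\log s+\sqrt t$ in the second, and apply Lemma 4. ∎

### S.2. Proof of Proposition 1

(a) Put $b_k=\Sigma^{1/2}e_k$. At $u=\bar u_j$, the constraints in (2) read $\langle\tilde S-I,b_kb_k^\top\rangle=n\phi_{kj}/d$. The matrices $b_kb_k^\top$ have Gram matrix $\Sigma\circ\Sigma$. So the least value of $\|\tilde S-I\|_F^2$ under these constraints is $n^2H(\phi_j)/d^2=o(1)$, and the matrix attaining it is eventually positive definite. Also $D(S)=(\frac12+o(1))\|\tilde S-I\|_F^2$ whenever either side tends to zero. Applying this at both minimizers proves (a).

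(b) Let $M$ attain $\Lambda(\phi_j)$. The choice $S=\Sigma+nM/d$ gives $\omega_j\le n\Lambda(\phi_j)/2$. Conversely, (6) gives

$$2\omega_j\ge(1-\alpha)\Lambda(\bar u_j)-dq\log(1/\alpha).$$

The number $\sqrt{\Lambda(u)}$ is the minimum of $\|A\Omega^{1/2}\|_F$ over $q\times q$ matrices $A$ with column norms $\sqrt{u_k}$. Rescaling the columns shows that

$$\sqrt{\Lambda(\bar u_j)}\ge\sqrt{n\Lambda(\phi_j)}-\sqrt{dq/\lambda_-}.$$

Let $n\to\infty$ and then $\alpha\to0$. ∎

### S.3. Proof of Theorem 1

Fix $u$, let $S$ be the minimizer in (2), and write $\omega=\omega(u)$.

*Proof of* (5). Write $dS=\Delta R\Delta$, where $\Delta$ is diagonal with entries $\sqrt{u_k}$ and $R$ is a correlation matrix. In polar coordinates,

$$g_0(u)=(\det\Sigma)^{-d/2}\prod_k\frac{u_k^{d/2-1}}{2^{d/2}\Gamma(d/2)}\cdot E_{\rm unif}\exp\big(-\tfrac12\|\Theta\Delta\|_\Sigma^2\big),$$

where under $E_{\rm unif}$ the columns of $\Theta$ are independent uniform unit vectors in $\mathbb R^d$.

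Let $\pi$ be the law of $\Theta$ in Lemma 3. The uniform law is the case $R=I$. By data processing, the Kullback–Leibler divergence of $\pi$ from the uniform law is at most that between the underlying Gaussian matrices, which is $-\frac d2\log\det R$. Jensen's inequality under $\pi$ and Lemma 3 give

$$\log E_{\rm unif}\exp\big(-\tfrac12\|\Theta\Delta\|_\Sigma^2\big)\ge-\frac d2\operatorname{tr}(\Omega S)-\frac{\operatorname{tr}S}{2\lambda_-}+\frac d2\log\det R .$$

We have $\det R=\det S/\prod_kS_{kk}$. For $d\ge3$, Stirling's inequality gives $(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)\ge\sqrt d/4$. Substituting,

$$g_0(u)\ge e^{-\omega}\,d^{-q/2}\exp\Big(-\frac{\operatorname{tr}S}{2\lambda_-}\Big)\prod_k\frac1{4S_{kk}}.$$

Lemma 2 gives $g_\mu\le d^{-q/2}\lambda_-^{-q}$. Using $4x\le e^{3x/2}$ with $x=S_{kk}/\lambda_-$, and then (7),

$$\log\frac{g_\mu(u)}{g_0(u)}\le\omega+\frac{2\operatorname{tr}S}{\lambda_-}\le\omega+2\kappa\operatorname{tr}(\Omega S)\le\Big(1+\frac{8\kappa}d\Big)\omega+3\kappa q .$$

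Splitting $\int\delta g_\mu$ over $\{\omega\ge t\}$ and $\{\omega<t\}$ proves (5).

*Proof of* (4). By (6), $-\log\det(\Omega S)\le q+2\omega/d$. So (8) and Lemma 2 give

$$g_0(u)\le e^{-(1-2/d)\omega}\Big(\frac e{\lambda_-\sqrt d}\Big)^q. \tag{9}$$

The vectors $b_k=\Sigma^{1/2}e_k$ have unit length, and $u_k/d=b_k^\top\tilde Sb_k$. By convexity of $h$,

$$\sum_kh(u_k/d)\le\sum_kb_k^\top h(\tilde S)b_k\le\lambda_+D(S)=2\lambda_+\omega/d .$$

The third inequality in (6) yields $\int_0^\infty e^{-ah(x)}dx\le\sqrt{4\pi/a}+4/a$ for $a>0$. For $0<\alpha\le1/3$, take $a=\alpha d/(2\lambda_+)$ to obtain

$$\int e^{-\alpha\omega(u)}du\le\big(10\sqrt d\,\lambda_+/\alpha\big)^q.$$

Together with (9), this gives

$$P_0(\omega\ge t)\le e^{-(1-2/d-\alpha)t}(10e\kappa/\alpha)^q.$$

Take $\alpha=q/(3t)$ and note that $30e^{4/3}<120$. ∎

### S.4. Proof of Theorem 2

For $S\succ0$, put $V(S)=\det(2d\,S\circ S)^{1/2}$. We first show that

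$$\sup_u g_{\mu,S}(u)\le e^{q/2}/V(S),\qquad g_{0,S}(d\operatorname{diag}S)\ge e^{-3q/2}/V(S). \tag{10}$$

Let $T$ be diagonal with diagonal $\tau$, and let $a_1,\dots,a_q$ be the eigenvalues of $S^{1/2}TS^{1/2}$. For any $\mu$, diagonalizing the quadratic form $\tau^\top u$ gives

$$|Ee^{i\tau^\top u}|\le\prod_i(1+4a_i^2)^{-d/4}\le\{1+4\tau^\top(S\circ S)\tau\}^{-d/4}.$$

By Fourier inversion,

$$g_{\mu,S}\le(16\pi)^{-q/2}\det(S\circ S)^{-1/2}\,\frac{\Gamma(d/4-q/2)}{\Gamma(d/4)}.$$

We have $(\log\Gamma)'(x)\ge\log x-1/x$ and $d/4-q/2\ge d/8\ge1/2$. So the ratio of gamma functions is at most $(8e^2/d)^{q/2}$. Hence $g_{\mu,S}\le(e^2/\pi)^{q/2}/V(S)$, which implies the first bound in (10).

For $d\ge q+1$ the Wishart density is log-concave. Marginals of log-concave densities are log-concave [19], so $g_{0,S}$ is log-concave. Its mean is $d\operatorname{diag}S$ and its covariance is $2d\,S\circ S$. Jensen's inequality and the maximum entropy property of the Gaussian law give

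$$\log g_{0,S}(d\operatorname{diag}S)\ge\int g_{0,S}\log g_{0,S}\ge-\tfrac q2\log(2\pi e)-\log V(S).$$

This proves the second bound, because $2\pi e<e^3$.

Now let $S$ be the minimizer at $u$. By the Schur product theorem,

$$(\min_i\ell_i)^2\,\Sigma\circ\Sigma\preceq S\circ S\preceq(\max_i\ell_i)^2\,\Sigma\circ\Sigma.$$

With (6), this gives $|\log\{V(S)/V(\Sigma)\}|\le q+2q\omega/d$. Combining it with (8) and (10),

$$e^{-(1+2q/d)\omega-5q/2}\le V(\Sigma)\,g_0(u)\le e^{-(1-2q/d)\omega+3q/2}. \tag{11}$$

The lower bound and (10) give $g_\mu/g_0\le e^{(1+2q/d)\omega+3q}$, which proves the power inequality.

For the level, put $u_0=d\mathbf 1$ and $r=(1-2q/d)t-3q$. By (10) and (11), $g_0(u)\le e^{-r}g_0(u_0)$ on $\{\omega\ge t\}$. For $0<\alpha\le1$, log-concavity gives

$$g_0(u)^\alpha g_0(u_0)^{1-\alpha}\le g_0(\alpha u+(1-\alpha)u_0),$$

and the right side integrates to $\alpha^{-q}$. Therefore $P_0(\omega\ge t)\le\alpha^{-q}e^{-(1-\alpha)r}$. Take $\alpha=q/t$, and use $\alpha r\le q$ and $e^4<55$. ∎

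### S.5. Proof of Theorem 3

(a) Suppose that $(1+\zeta)^{-1}\Sigma\preceq\hat\Sigma\preceq(1+\zeta)\Sigma$. By (7), replacing $\Sigma$ with $\hat\Sigma$ increases $D(S)$ by at most

$$\zeta\operatorname{tr}(\Omega S)+\zeta q\le\zeta\{2D(S)+3q\}.$$

The same holds with the two matrices exchanged. So (C3) gives, uniformly in $j$,

$$\hat\omega_j=(1+o_P(1))\,\omega(u_j)+o_P(t). \tag{12}$$

Put $t'=(1+\epsilon/3)t$. Since $q=o(t)$, (4) gives $P_0(\omega\ge t')\le e^{-(1-o(1))t'}$. Hölder's inequality for the Gaussian likelihood ratio gives

$$P_\mu(A)\le P_0(A)^{1-\alpha}\exp\{\|\mu\|_\Sigma^2/(2\alpha)\}$$

for any event $A$ and $0<\alpha<1$. Taking $\alpha=\sqrt{\eta_n}$, the expected number of negligible predictors with $\omega(u_j)\ge t'$ is at most $pe^{-(1-o(1))t'}=o(pe^{-t})$.

Under (C4), Markov's inequality shows that at most $\nu$ predictors have $\omega(u_j)\ge t'$, with probability tending to one. Under the alternative hypothesis in (a), no unimportant predictor has $\omega(u_j)\ge t'$, with probability tending to one.

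By Lemma 5, with probability tending to one all $j\in\mathcal M$ have $\omega(u_j)\ge(1+2\epsilon/3)t$. By (12), they then outrank every predictor with $\omega(u_j)<t'$. Both claims follow.

(b) Apply (5) with threshold $(1-\epsilon/2)t$. The first term tends to zero by Lemma 5. The second is at most $e^{-(\epsilon/2-o(1))t}$.

(c) We have $n\Lambda(\phi_j)\le2(1-\epsilon/2)t$ for large $n$. Otherwise Proposition 1(b) would apply along a subsequence and contradict $\omega_j\le(1-\epsilon)t$.

Apply Lemma 3 to a matrix $M$ attaining $\Lambda(n\phi_j)$, and use $\operatorname{tr}M\le\lambda_+\operatorname{tr}(\Omega M)$. Some realization $\mu=\Theta\Delta$ has $\operatorname{diag}(\mu^\top\mu)=n\phi_j$ and

$$\|\mu\|_\Sigma^2\le(1+\kappa/d)\,n\Lambda(\phi_j)\le2(1-\epsilon/3)t.$$

By the Neyman–Pearson lemma, a test of level $e^{-t}$ has power at most $\Phi(\|\mu\|_\Sigma-(1-o(1))\sqrt{2t})$, where $\Phi$ is the standard normal distribution function. This tends to zero. ∎

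### S.6. Proof of Theorem 4

Given $\mu\in\mathcal A$, let $w$ be the maximizer in (3) at $\bar u$. Retain the predictor if

$$\tfrac12\{w^\top u+d\log\det(I-W)\}\ge t.$$

The statistic is a log likelihood ratio, so the level is at most $e^{-t}$. Under $\mu$ its mean is $\omega(\bar u)$. Its variance is at most $\sum_kw_k^2\bar u_k\le12\,\omega(\bar u)$, by Lemma 4. Chebyshev's inequality proves the first claim for any $\epsilon>0$.

For the second claim, put $r=\lfloor ct\rfloor$ and $\iota=2(1+2\epsilon)/c$. Define $\gamma>0$ by $\frac d2h(1+\gamma)=\iota$, so that $\gamma\sim2\sqrt{\iota/d}$. Draw the first $r$ columns of $\mu$ independently, each equal to $0$ or distributed as $N(0,\gamma I_d)$ with probability $1/2$. Set the other columns to zero.

Since $\Sigma=I$, the minimizer in (2) is diagonal and $\omega(\bar u)=\frac d2\sum_kh(\bar u_k/d)$. The term of a nonzero column tends to $\iota$ in probability. The law of large numbers, applied to the terms truncated at $\iota$, shows that $\mu\in\mathcal A$ with probability tending to one.

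Let $f_0$ and $f_1$ be the densities of $\chi_d^2$ and $(1+\gamma)\chi_d^2$, and let $\bar f=(f_0+f_1)/2$. Under the mixture the coordinates of $u$ are independent. The first $r$ have density $\bar f$ and the rest have density $f_0$. Since $\mathrm{KL}(f_1\|f_0)=\iota$, Pinsker's inequality gives

$$\mathrm{KL}(\bar f\|f_0)=\frac\iota2-\frac12\mathrm{KL}(f_0\|\bar f)-\frac12\mathrm{KL}(f_1\|\bar f)\le\frac\iota2-\frac12\mathrm{TV}(f_0,f_1)^2 .$$

The standardized shift between $f_0$ and $f_1$ tends to $\sqrt{2\iota}\ge2/\sqrt c$. By the central limit theorem,

$$\liminf\mathrm{TV}(f_0,f_1)\ge v:=2\Phi(c^{-1/2})-1>0.$$

If a rule of level at most $e^{-(1-o(1))t}$ had power tending to one uniformly over $\mathcal A$, data processing would give

$$(1-o(1))t\le r\,\mathrm{KL}(\bar f\|f_0)\le\big(1+2\epsilon-cv^2/2+o(1)\big)t.$$

This is false for $\epsilon<cv^2/4$. ∎

### S.7. Proof of Theorem 5

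We use the following consequence of Zaitsev's theorem [20]; see [21] for the coupling formulation. Consider a sum of independent centered vectors in $\mathbb R^N$, each of norm at most $L$. It can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $1$ with probability at most

$$C_1N^{5/2}\exp\{-C_2/(N^{5/2}L)\},$$

where $C_1,C_2>0$ are universal constants.

Fix $j$ and condition on a value of $\mathbf X_j$ that meets the requirements in (ii). The vector $y-Ey-(m_{kj}(x_j))_k$ is independent of $x_j$. Its covariance satisfies $\Sigma_j\preceq\Sigma$, with equality if $j\notin\mathcal M$. So $Z_j-E(Z_j\mid\mathbf X_j)$ is a sum as above, with $N=dq$, $L=2B^{3/2}\sqrt{dq/n}$ and covariance $I_d\otimes\Sigma_j$.

Since $(dq)^7t^2=o(n)$, there is a Gaussian matrix $Z_j^*$ with the same conditional mean and covariance as $Z_j$ such that $\|Z_j-Z_j^*\|_F\le1$, except with probability $e^{-2t}$. On that event, the vector $u_j^*$ of squared column norms of $Z_j^*$ satisfies $\|\sqrt{u_j}-\sqrt{u_j^*}\|\le1$.

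Let $j\notin\mathcal M$, so that $Z_j^*$ has law $P_0$. If $u_j\ge0.6\,d\mathbf 1$ and the coupling succeeds, then for large $n$ Lemma 4 gives $\sqrt{\omega(u_j)}\le\sqrt{\omega(u_j^*)}+\sqrt{3\kappa}$. By (4), the expected number of $j\notin\mathcal M$ that meet (ii) and have $u_j\ge0.6\,d\mathbf 1$ and $\omega(u_j)\ge(1+\epsilon/3)t$ is $o(\nu)$.

For $j\in\mathcal M$, apply Lemma 5 to $Z_j^*$ and then Lemma 4. Since $se^{-2t}\to0$, with probability tending to one all $j\in\mathcal M$ have $u_j\ge0.7\,d\mathbf 1$ and $\omega(u_j)\ge(1+2\epsilon/3)t$.

Finally, boundedness gives $\|\hat\Sigma-\Sigma\|_F=O_P(q/\sqrt n)$. This implies (C3), and hence (12) before the reset. It also implies that, with probability tending to one, $\frac23\hat\Sigma_{kk}\in(0.6,0.7)$ for all $k$. The reset then affects no important predictor, and it sets $\hat\omega_j=0$ whenever some $u_{kj}<0.6\,d$. So with probability tending to one, at most $\nu/2$ unimportant predictors rank as high as some important one. Since $s\le\nu/2$, the theorem follows. ∎
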